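# Hypothesis testing on invariant subspaces without eigenvalue separation and in any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wald statistic of Simons (2023) for $m$ restrictions on a $q$-dimensional invariant subspace of a non-symmetric $p\times p$ matrix has a $\chi^2_{qm}$ limit if $p$ is fixed and the eigenvalues of interest are separated from the others. We construct a test that has the same local power under these conditions and keeps its level without separation. For Gaussian errors with Kronecker covariance, our statistic is dominated by $\chi^2_{qm}+\epsilon\chi^2_{q^2}$ for every sample size, dimension and null matrix, where $\epsilon>0$ is chosen by the user. In that model, the worst-case law of the likelihood ratio for a real eigenvector is exactly the equal mixture of $\chi^2_m$ and $\chi^2_{m+1}$. Under separation, the Wald statistic keeps its $\chi^2_{qm}$ limit if and only if $p/n\to0$. A correction restores the limit when $p$ is proportional to $n$, with no condition on rank or Jordan structure.

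## 1. Introduction

This paper gives tests for invariant subspaces of non-symmetric matrices whose validity requires neither separated eigenvalues nor a fixed matrix size. Theorem 1 of Simons (2023), which extends Tyler (1981) to non-diagonalizable matrices, requires both. They are restrictive for directed networks, which can be large and can have nearly defective leading eigenvalues. Near a $2\times2$ Jordan block, the nominal 5% Wald test rejects a true hypothesis in 31% of large samples.

Our results rest on an exact decomposition. With Gaussian errors and Kronecker covariance, the estimated matrix equals a random matrix that satisfies the null hypothesis, plus Gaussian noise in only $q(m+q)$ directions. This holds even when the estimated subspace is inconsistent. It gives a finite-sample test and the law of the Wald statistic for large matrices. Combined with a waist inequality of Gromov (2003), the construction also gives the exact size of the likelihood ratio test for an eigenvector.

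Several devices come from work on weak instruments. Conditioning on nuisance columns underlies the subvector Anderson–Rubin bound of Guggenberger et al. (2012), which gives $\chi^2_{m+1}$ for an eigenvector with known eigenvalue. Splitting a criterion into tangential and normal parts follows Kleibergen (2005), and weighting the parts follows Andrews (2018). Andrews and Mikusheva (2016) bound minimum distance statistics through the curvature of the null set, which is unbounded here. Drton (2009) derives pointwise limits at singularities. Paindaveine et al. (2020) test a fully specified principal direction of a covariance matrix under a vanishing eigengap.

For large matrices, Cheng et al. (2021) and Agterberg (2023) give intervals for linear forms of eigenvectors under small eigengaps, but their signals are symmetric and of low rank. The general debiasing theory of Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026) allows non-Gaussian errors, which our dimension-free bounds do not. It requires a smooth functional, hence separation, and in the latter paper an effective dimension $o(n/\log^2 n)$. Tao (2013) locates the outliers of bounded-rank perturbations, and Bousseyroux and Potters (2026) describe their eigenvectors for normal perturbations. To our knowledge, no earlier test of our hypothesis has finite-sample critical values free of both $p$ and the spectrum while matching the Wald test's local power.

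## 2. Setup

### 2.1 General framework

We observe an estimator $\hat M$ of $M\in\mathbb R^{p\times p}$ with exact or asymptotic covariance $\Omega/n$, where $\Omega$ is positive definite. We write $\|\cdot\|$ for the operator norm and
$$\|E\|_\Omega^2=n\,(\operatorname{vec}E)^\top\Omega^{-1}\operatorname{vec}E .$$
Eigenvalues are ordered by decreasing modulus. A real $q$-dimensional invariant subspace is *dominant* if its eigenvalues have moduli $|\lambda_1|,\dots,|\lambda_q|$.

Let $\upsilon\in\mathbb R^{p\times m}$ have orthonormal columns, with $1\le m\le p-q$, and put $\mathcal V=\ker\upsilon^\top$. We test
$$H_0:\ \mathcal V\text{ contains a dominant subspace of }M .$$
If $|\lambda_q|>|\lambda_{q+1}|$, this is the hypothesis $\upsilon_\perp^\top R_I=0$ of Simons (2023).

When $|\lambda_q(A)|>|\lambda_{q+1}(A)|$, let $P(A)$ be the spectral projection on the dominant subspace. For a basis $X$ of that subspace, with $AX=X\Lambda$, let $\mathcal G_{A,X}(Z)$ be the unique solution $K$ of
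$$K\Lambda-AK=(I-P(A))Z,\qquad P(A)K=0. \tag{2.1}$$
With $\hat R$ an orthonormal basis of the dominant subspace of $\hat M$, the Wald statistic is
$$W=\min\{\|E\|_\Omega^2:\ \upsilon^\top\mathcal G_{\hat M,\hat R}(E\hat R)=\upsilon^\top\hat R\},\qquad \min\emptyset=\infty. \tag{2.2}$$
This equals Simons's quadratic form, computed with the spectral projection, whenever the estimated Jacobian has rank $qm$. Its convergence is not uniform.

**Example 1.** Take $M=\left[\begin{smallmatrix}1+1/n&1\\0&1\end{smallmatrix}\right]$, $q=1$, $\upsilon=e_2$, and Gaussian $E=\hat M-M$ with $\Omega=I$. The following statements hold with probability tending to one. If $E_{21}<0$, then $\hat M$ has no real eigenvector. If $E_{21}=s^2>0$, then to leading order the eigenvalues are $1\pm s$, the eigenvectors are $(1,\pm s)^\top$, and the dual left eigenvectors have length $1/(2s)$. Hence $W=16nE_{21}^2(1+o_p(1))$. The nominal 5% test rejects with limiting probability $\frac12\mathbb P(16\chi_1^2>3.84)\approx0.31$.

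### 2.2 Assumptions

The finite-sample results use

**Assumption 1.** $\operatorname{vec}(\hat M-M)\sim N(0,\Omega/n)$.

We call $\Omega$ *separable* if $\Omega=\Psi\otimes\Sigma$ with $p\times p$ factors. This covers least squares in the multivariate linear model. It also covers the case $\Omega=I\otimes\Sigma$ used in Simons's simulations.

In asymptotic statements, $q$ and $m$ are fixed, while $p,M,\Omega,\upsilon$ may vary with $n$.

**Assumption 2.**

1. $\hat M$ can be coupled with a matrix $E$, $\operatorname{vec}E\sim N(0,\Omega/n)$, so that $\|\hat M-M-E\|_\Omega\to_p0$.
2. An estimator $\hat\Omega$ satisfies $\|\Omega^{-1/2}\hat\Omega\Omega^{-1/2}-I\|\to_p0$.

For fixed $p$ and $\Omega$, Skorokhod's theorem shows that this is just asymptotic normality with a consistent covariance estimator. It also holds for *arbitrary* $p$ if $\hat M$ averages $n$ independent Gaussian replicates with $\Omega=I\otimes\Sigma$. The pooled estimator $\hat\Sigma$ then has $(n-1)p$ degrees of freedom in dimension $p$, so its relative error is $O_p(n^{-1/2})$.

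Separation enters only in statements about $W$. Let $\mathscr M(r_0,C)$ contain the matrices $A$ with $\|A\|\le C$ that have exactly $q$ eigenvalues outside the circle $|z|=r_0$ and satisfy $\|(z-A)^{-1}\|\le C$ on it.

**Assumption 3.** For a constant $C$ and deterministic radii $r_0$, we have $p\le Cn$, $C^{-1}I\preceq\Omega\preceq CI$, $M\in\mathscr M(r_0,C)$ and $\mathbb P\{\hat M\in\mathscr M(r_0,C)\}\to1$.

This holds in the setting of Simons's theorem. For Gaussian errors, the last condition follows from the others, with a larger $C$, when $p/n$ is below a small constant.

## 3. Hypothesis tests

Proofs for this section are in Appendix B.

A *fit* is a triple $(A,X,\Lambda)$ of real matrices with $AX=X\Lambda$, $\upsilon^\top X=0$ and $X\in\mathbb R^{p\times q}$ of rank $q$. Let $\mathcal F_r$ contain the fits for which all eigenvalues of $\Lambda$ have modulus at least $r\ge0$. We write $H_0(r)$ if $(M,X,\Lambda)\in\mathcal F_r$ for some $X,\Lambda$. Thus $H_0$ implies $H_0(|\lambda_q(M)|)$.

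Linearizing $AX=X\Lambda$ gives the space
$$\mathcal E(A,X)=\{E:\ EX=K\Lambda-AK+XH\text{ for some }K,H\text{ with }\upsilon^\top K=0\}.$$
For $0<\epsilon\le1$, our statistic is
$$T_\epsilon(r)=\inf_{\mathcal F_r}\Big\{(1-\epsilon)\operatorname{dist}^2_\Omega\big(\hat M-A,\mathcal E(A,X)\big)+\epsilon\|\hat M-A\|_\Omega^2\Big\}. \tag{3.1}$$
If no lower bound on $|\lambda_q(M)|$ is known, we use a confidence bound in the manner of Berger and Boos (1994):
$$\hat r=\min\{|\lambda_q(A)|:\|A-\hat M\|\le\eta\}.$$
The radius $\eta$ may depend on the data.

**Theorem 1 (Finite-sample level).** *Suppose Assumption 1 and $H_0(r)$ hold. Put $\nu=q^2$ if $\Omega$ is separable and $\nu=q(p-m)$ otherwise. Then, for all $n,p,\epsilon$ and $t\ge0$,*
$$\mathbb P\{T_\epsilon(r)>t\}\le\mathbb P\{\chi^2_{qm}+\epsilon\chi^2_\nu>t\},$$
*where the two $\chi^2$ variables are independent. Under $H_0$, the bound holds for $T_\epsilon(\hat r)$ after adding $\mathbb P\{\|\hat M-M\|>\eta\}$.*

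The spectrum is otherwise unrestricted. In particular, the subspace of interest may cut through a Jordan chain. This robustness costs no local power.

**Theorem 2 (Uniform level and power).** *Suppose Assumption 2 holds, and compute all statistics with $\hat\Omega$.*

1. *If $\epsilon\nu\to0$ and $\mathbb P\{\|\hat M-M\|>\eta\}\to0$, then along every sequence satisfying $H_0$,*
$$\limsup_n\mathbb P\{T_\epsilon(\hat r)>t\}\le\mathbb P\{\chi^2_{qm}>t\}.$$
2. *Suppose Assumption 3 holds and $\epsilon\sqrt n\to\infty$. Then, whether or not $H_0$ is true, for every fixed $t$,*
$$\min\{T_\epsilon(r_0),t\}-\min\{W,t\}\to_p0.$$
*The same holds for $T_\epsilon(\hat r)$ if $\eta\to_p0$ and $\eta\sqrt n\to_p\infty$.*

For fixed $p$ and any fixed $\Omega$, the choice $\epsilon=\eta=n^{-1/4}$ meets all the rate conditions. The test then uses Simons's critical value and agrees asymptotically with the Wald test wherever that theorem applies. It also keeps its level uniformly over the null.

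For Gaussian errors with $\Omega=I\otimes\Sigma$, take $\epsilon=n^{-1/4}$ and $\eta=3\|\hat\Sigma\|^{1/2}(\sqrt{p/n}+n^{-1/4})$. The level then holds for arbitrary $p$, and agreement with $W$ holds under Assumption 3 when $p=o(n)$.

The statistic also has power without separation. If $\Delta$ is the $\Omega$-distance from $M$ to the matrices satisfying $H_0(r)$, then $T_\epsilon(r)^{1/2}\ge\epsilon^{1/2}(\Delta-\|\hat M-M\|_\Omega)$.

### 3.1 The likelihood ratio

At $\epsilon=1$, (3.1) is the likelihood ratio statistic for $H_0(r)$, and Theorem 1 can be sharpened.

**Theorem 3 (Least favourable law).** *Suppose Assumption 1 holds with separable $\Omega$, and put $k=q(m+q)$. For all $r,t\ge0$,*
$$\sup_{M:\,H_0(r)}\mathbb P\{T_1(r)>t\}\le\tfrac12\mathbb P\{\chi^2_{k-1}>t\}+\tfrac12\mathbb P\{\chi^2_k>t\}.$$
*If $q=1$ and $p\ge m+2$, equality holds. The supremum is then approached by matrices that satisfy $H_0$ and whose leading eigenvalue has a Jordan block of size two.*

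## 4. The Wald statistic for large matrices

Proofs for this section are in Appendix C. Let $\Omega=I\otimes\Sigma$. For a basis $X$ of the dominant subspace of $\hat M$ and a positive definite $q\times q$ matrix $\Gamma$, define
$$W(X,\Gamma)=n\min\{\operatorname{tr}(\Gamma^{-1}Z^\top\Sigma^{-1}Z):\ \upsilon^\top\mathcal G_{\hat M,X}(Z)=\upsilon^\top X\}.$$
Then $W=W(X,X^\top X)$. For large $p$, part of the Gram matrix $X^\top X$ is noise. To remove that part, let
$$\mathcal C(\Gamma)=\mathbb E^*\big[\mathcal G_{\hat M,X}(Z^*)^\top\mathcal G_{\hat M,X}(Z^*)\big],\qquad\operatorname{vec}Z^*\sim N(0,\Gamma\otimes\Sigma/n),$$
where $\mathbb E^*$ integrates over $Z^*$ only. The map $\mathcal C$ extends linearly to symmetric matrices. Define $\hat\Gamma$ and the corrected statistic by
$$\hat\Gamma+\mathcal C(\hat\Gamma)=X^\top X,\qquad W^c=W(X,\hat\Gamma), \tag{4.1}$$
and put $W^c=0$ unless the solution is unique and positive definite. Since $\mathcal G_{\hat M,XU}(ZU)=\mathcal G_{\hat M,X}(Z)U$, the choice of basis is immaterial.

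For $q=1$, with $\hat S$ the reduced resolvent of $\hat M$ at its leading eigenvalue,
$$W^c=\{1+n^{-1}\operatorname{tr}(\hat S\Sigma\hat S^\top)\}\,W .$$

**Theorem 4.** *Suppose $H_0$ and Assumptions 1 and 3 hold with $\Omega=I\otimes\Sigma$. The statistics may be computed with any $\hat\Sigma$ such that $\|\hat\Sigma-\Sigma\|\to_p0$. Then:*

1. *$\limsup_n\mathbb P\{W>t\}\le\mathbb P\{\chi^2_{qm}>t\}$ for all $t$.*
2. *$W\rightsquigarrow\chi^2_{qm}$ if and only if $p/n\to0$.*
3. *$W^c\rightsquigarrow\chi^2_{qm}$.*

**Corollary 1.** *Suppose $H_0$ and Assumption 1 hold with $\Omega=I$ and $p/n\to\kappa\in(0,\infty)$. Let $M$ have bounded rank and norm, with*
$$\liminf|\lambda_q(M)|>\max\{\sqrt\kappa,\ \limsup|\lambda_{q+1}(M)|\}.$$
*Then Assumption 3 holds and $W^c\rightsquigarrow\chi^2_{qm}$. If $q=1$ and $\lambda_1(M)\to\lambda$, then $W\rightsquigarrow(1-\kappa/\lambda^2)\chi^2_m$.*

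Eigenvalues of modulus below $\sqrt\kappa$ produce no outliers (Tao, 2013), so the correction works down to the spectral threshold.

Separability cannot be dropped from the dimension-free results.

**Example 2.** Let $M=e_1e_1^\top$, $q=1$, $\upsilon=e_2$ and $p=\lfloor\sqrt n\rfloor$. Let $E=\hat M-M$ be Gaussian with entries of variance $1/n$. For $j\ge3$, let $E_{2j}$ and $E_{j1}$ have correlation $1/2$, and let all other pairs be independent. Then $\|E\|=O_p(n^{-1/4})$ and Assumption 3 holds. By the Neumann series, the leading eigenvector with first entry one has second entry
$$E_{21}+\textstyle\sum_{j\ge2}E_{2j}E_{j1}+O_p(n^{-3/4}).$$
Multiplied by $\sqrt n$, this converges to $N(\frac12,1)$, while the plug-in variance tends to one. So $W$ has a noncentral limit and over-rejects.

It follows that Theorem 1 cannot hold for general $\Omega$ with any $\nu=o(p)$. Otherwise we could choose $\epsilon$ with $\epsilon\nu\to0$ and $\epsilon\sqrt n\to\infty$, contradicting Theorem 2(2).

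## 5. Network statistics

Let $M$ be a nonnegative adjacency matrix, not necessarily irreducible, with Perron vector $c$ and $c_j>0$. The statement $c_i/c_j=\theta$ implies $H_0$ with $q=m=1$ and $\upsilon\propto e_i-\theta e_j$. For separable $\Omega$,
$$T_1(r)=n\inf_{\lambda\in\mathbb R,\,|\lambda|\ge r}\ \min_{0\ne x\in\mathcal V}\frac{\|\Sigma^{-1/2}(\hat M-\lambda)x\|^2}{x^\top\Psi x},$$
which is a one-dimensional search over smallest singular values.

Under Assumption 1, Theorem 3 shows that $\{\theta:T_1(\hat r)\le5.14\}$ covers the centrality ratio with probability at least $0.95-\mathbb P\{\|\hat M-M\|>\eta\}$. This holds for every network size and spectrum. For $p\ge3$, the constant cannot be lowered beyond rounding.

## 6. Conclusion

Eigenvalue separation can be removed from tests on invariant subspaces with no loss of local power. For Gaussian errors with separable covariance, the critical values do not depend on the matrix size either.

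Three limitations remain. The dimension-free results rely on Gaussian errors, or on the coupling in Assumption 2. We do not know whether Theorem 3 is sharp for $q\ge2$. Finally, (3.1) is in general a non-convex problem, and the level guarantee refers to its global infimum.

## References

Agterberg, J. (2023). Statistical inference for linear functions of eigenvectors with small eigengaps. arXiv:2308.02480.

Andrews, I. (2018). Valid two-step identification-robust confidence sets for GMM. *Rev. Econ. Stat.* 100.

Andrews, I. and A. Mikusheva (2016). A geometric approach to nonlinear econometric models. *Econometrica* 84.

Bai, Z. D. and Y. Q. Yin (1986). Limiting behavior of the norm of products of random matrices and two problems of Geman–Hwang. *Probab. Theory Related Fields* 73.

Berger, R. L. and D. D. Boos (1994). P values maximized over a confidence set for the nuisance parameter. *J. Amer. Statist. Assoc.* 89.

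Bousseyroux, P. and M. Potters (2026). The eigenvalues and eigenvectors of finite-rank normal perturbations of large rotationally invariant non-Hermitian matrices. arXiv:2601.10427.

Chang, W. and A. K. Kuchibhotla (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Cheng, C., Y. Wei and Y. Chen (2021). Tackling small eigen-gaps: fine-grained eigenvector estimation and inference under heteroscedastic noise. *IEEE Trans. Inform. Theory* 67.

Drton, M. (2009). Likelihood ratio tests and singularities. *Ann. Statist.* 37.

Gromov, M. (2003). Isoperimetry of waists and concentration of maps. *Geom. Funct. Anal.* 13.

Guggenberger, P., F. Kleibergen, S. Mavroeidis and L. Chen (2012). On the asymptotic sizes of subset Anderson–Rubin and Lagrange multiplier tests in linear instrumental variables regression. *Econometrica* 80.

Kleibergen, F. (2005). Testing parameters in GMM without assuming that they are identified. *Econometrica* 73.

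Koltchinskii, V. and M. Li (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

Paindaveine, D., J. Remy and T. Verdebout (2020). Testing for principal component directions under weak identifiability. *Ann. Statist.* 48.

Simons, J. R. (2023). Hypothesis testing on invariant subspaces of non-diagonalizable matrices with applications to network statistics. arXiv:2303.18233, version of October 2025.

Tao, T. (2013). Outliers in the spectrum of iid matrices with bounded rank perturbations. *Probab. Theory Related Fields* 155.

Tyler, D. E. (1981). Asymptotic inference for eigenvectors. *Ann. Statist.* 9.

Vershynin, R. (2006). Isoperimetry of waists and local versus global asymptotic convex geometries. *Duke Math. J.* 131.

# Appendices

**Organization.** Appendix A collects perturbation facts. Appendix B proves the decomposition and the results of Section 3, and Appendix C proves those of Section 4. Throughout, $Y=\hat M$.

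## A. Linear algebra for Section 2

**Lemma 1.** *Let $Y\in\mathscr M(r_0,C)$ with $C\ge1$, and let $\|A-Y\|\le1/(2C)$. Then $A\in\mathscr M(r_0,2C)$, and $P(A)$ and its first two derivatives are bounded in terms of $C$ alone. If $X$ is a basis of the range of $P=P(A)$ and $AX=X\Lambda$, then*
$$\mathcal G_{A,X}(Z)=\frac1{2\pi i}\oint_{|z|=r_0}(z-A)^{-1}(I-P)Z(\Lambda-z)^{-1}dz, \tag{A.1}$$
$$\mathcal G_{A,X}(K\Lambda-AK+XH)=(I-P)K,\qquad DP(A)[E]\,X=\mathcal G_{A,X}(EX). \tag{A.2}$$

*Proof.* Along the segment from $Y$ to $A$, the Neumann series bounds the resolvent on the circle by $2C$, so no eigenvalue crosses it. The derivative bounds follow from $I-P(A)=(2\pi i)^{-1}\oint(z-A)^{-1}dz$ and $r_0\le C$.

Since $(\Lambda-z)^{-1}$ is analytic inside the circle, the integral in (A.1) solves (2.1). Uniqueness in (2.1) gives the first identity in (A.2). Differentiating $AP=PA$ and $P^2=P$ gives $\dot PX\Lambda-A\dot PX=(I-P)EX$ and $P\dot PX=0$, which is the second. ∎

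## B. Results and proofs for Section 3

### B.1 The decomposition

**Lemma 2.** *Suppose Assumption 1 holds and $(M,R,\Lambda)$ is a fit. There is a random fit $(A',X',\Lambda)$ with the following properties.*

1. *Given $(A',X')$, the residual $Y-A'$ is standard Gaussian, for the norm $\|\cdot\|_\Omega$, on a subspace of dimension $qm+\nu$.*
2. *Almost surely, $\mathcal E(A',X')$ has codimension at most $qm$.*

*Proof.* First let $\Omega$ be separable. The map $A\mapsto\Psi^{1/2}A\Psi^{-1/2}$, $X\mapsto\Psi^{1/2}X$, $\mathcal V\mapsto\Psi^{1/2}\mathcal V$ preserves the statement and makes the error columns independent and identically distributed. So assume $\Omega=I\otimes\Sigma$ and, after a change of basis, $R^\top R=I$. Put
$$Z=(Y-M)R,\qquad Y_\circ=Y(I-RR^\top),\qquad\text{so that}\quad Y=Y_\circ+(R\Lambda+Z)R^\top .$$
Then $Z$ is independent of $Y_\circ$. It is standard Gaussian for the inner product $n\operatorname{tr}(Z_1^\top\Sigma^{-1}Z_2)$, and $Z\mapsto ZR^\top$ is an isometry from this inner product to $\|\cdot\|_\Omega$.

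Let $\mathcal K=\{K\in\mathbb R^{p\times q}:\upsilon^\top K=0,\ R^\top K=0\}$, which has dimension $q(p-m-q)$. On $\mathcal K$ define
$$\mathcal L(K)=K\Lambda-Y_\circ K .$$
We claim that, almost surely,
$$K\mapsto K\tilde\Lambda-Y_\circ K\ \text{ is injective on }\mathcal K\text{ for every }\tilde\Lambda\in\mathbb R^{q\times q}. \tag{B.1}$$
Since $Y_\circ K=YK$, a nonzero element of the kernel spans a $Y$-invariant subspace orthogonal to the first column $u$ of $\upsilon$. This forces $\det[u,Y^\top u,\dots,(Y^\top)^{p-1}u]=0$. That determinant is a nonzero polynomial in $Y$, which proves the claim.

Let $\mathcal L^+$ be the least squares inverse for the inner product above, and put
$$K'=\mathcal L^+Z,\qquad\Xi=Z-\mathcal L(K'),\qquad X'=R+K',\qquad A'=Y-\Xi R^\top. \tag{B.2}$$
Given $Y_\circ$, the matrices $K'$ and $\Xi$ are independent, and $\Xi$ is standard Gaussian on a space of dimension $pq-\dim\mathcal K=qm+q^2$. Since $A'=Y_\circ+(R\Lambda+\mathcal L(K'))R^\top$, the pairs $(A',X')$ and $(Y_\circ,K')$ determine each other. Moreover,
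$$A'X'=Y_\circ K'+R\Lambda+\mathcal L(K')=X'\Lambda,\qquad\upsilon^\top X'=0,\qquad R^\top X'=I .$$
This proves part 1.

For part 2, note that $A'K=Y_\circ K$ on $\mathcal K$ and that $E\mapsto EX'$ is onto. It therefore suffices that
$$(K,H)\mapsto K\Lambda-Y_\circ K+(R+K')H$$
be injective on $\mathcal K\times\mathbb R^{q\times q}$, a space of dimension $pq-qm$. It is injective when $K'=0$ and $Y_\circ=a(I-RR^\top)$ with $a$ large. So injectivity fails only on a proper algebraic set of pairs $(Y_\circ,K')$, and this pair has a density.

For general $\Omega$, let $X'=R$ and let $A'$ be the $\Omega$-orthogonal projection of $Y$ on $\{A:AR=R\Lambda\}$. This affine space contains $M$ and has codimension $pq=qm+q(p-m)$, which gives part 1. Part 2 follows as before, with $K'=0$ and $A'(I-RR^\top)$ in place of $Y_\circ$. ∎

### B.2 Level and power

*Proof of Theorem 1.* The fit of Lemma 2 lies in $\mathcal F_r$, so we may evaluate (3.1) there. Given the fit, the objective is a quadratic form in a standard Gaussian vector of dimension $qm+\nu$. Its matrix is $\epsilon I+(1-\epsilon)B$, where $0\preceq B\preceq I$ and $B$ has rank at most $qm$. So $\nu$ eigenvalues equal $\epsilon$ and the remaining $qm$ are at most one. This gives the bound.

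For the last claim, $T_\epsilon(r)$ is nondecreasing in $r$, and $\hat r\le|\lambda_q(M)|$ whenever $\|Y-M\|\le\eta$. ∎

*Proof of Theorem 2.* **Part 1.** Replacing $\Omega$ by $\hat\Omega$ changes both terms of (3.1) by factors $1+o_p(1)$, uniformly over fits. For each fit, the square root of the objective is a norm of $Y-A$ bounded by $\|\cdot\|_\Omega$. Hence $T_\epsilon(r)^{1/2}$ is 1-Lipschitz in $Y$.

Let $T^G$ be the statistic computed from the coupled Gaussian matrix, with the true $\Omega$ and $r=|\lambda_q(M)|$. With probability tending to one,
$$T_\epsilon(\hat r)^{1/2}\le(1+o_p(1))\{(T^G)^{1/2}+o_p(1)\}.$$
Apply Theorem 1 to $T^G$ and use $\epsilon\chi^2_\nu\to_p0$.

**Part 2.** We argue deterministically on the event that $Y\in\mathscr M(r_0,C)$ and the eigenvalues of $\hat\Omega$ lie in $[1/(2C),2C]$. Implied constants do not depend on $p$.

Put $F(A)=\upsilon^\top P(A)\hat R$. By Lemma 1, in a fixed neighbourhood of $Y$ the matrices occurring in $\mathcal F_{r_0}$ are exactly the zeros of $F$, with basis $X=P(A)\hat R$. At a zero, $\upsilon^\top P=0$ and $\dot P=\dot PP+P\dot P$, so $DF(A)[E]=\upsilon^\top\mathcal G_{A,X}(EX)$. Then (2.1) and (A.2) give $\ker DF(A)=\mathcal E(A,X)$.

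At $Y$, (A.2) gives, for $\Theta\in\mathbb R^{m\times q}$ and $\hat\Lambda=\hat R^\top Y\hat R$,
$$DF(Y)\big[(\upsilon\Theta\hat\Lambda-Y\upsilon\Theta)\hat R^\top\big]=\upsilon^\top(I-P(Y))\upsilon\,\Theta .$$
Since $\upsilon^\top P(Y)=F(Y)\hat R^\top P(Y)$, the map $DF(Y)$ has a bounded right inverse $J$ whenever $F(Y)=o(1)$.

Suppose $W\le t$, and let $E_*$ attain (2.2). Then $E_*$ and $F(Y)$ are $O(n^{-1/2})$, and $F(Y-E_*)=O(1/n)$. The map $\Theta\mapsto\Theta-F(Y-E_*+J\Theta)$ is a contraction near zero, with a fixed point of size $O(1/n)$. This yields a zero $A$ with $\|Y-A\|^2_{\hat\Omega}=W+o(1)$. Hence $T_\epsilon(r_0)\le W+o(1)$.

Suppose instead that $T_\epsilon(r_0)\le t$, and take a fit within $1/n$ of the infimum. Then $h=\|Y-A\|_F=O((\epsilon n)^{-1/2})$, so $F(A)=0$ and $F(Y)=o(1)$. Also
$$DF(A)[Y-A]=F(Y)+O(h^2),\qquad DF(A)=DF(Y)+O(h).$$
For a surjective linear map $D$, the distance from $E$ to $\ker D$ is $\sqrt n\,\|(D\hat\Omega D^\top)^{-1/2}D\operatorname{vec}E\|$. Therefore
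$$\operatorname{dist}_{\hat\Omega}(Y-A,\mathcal E(A,X))=(1+O(h))\sqrt W+O(\sqrt n\,h^2).$$
The last term is $O(1/(\epsilon\sqrt n))=o(1)$. The objective is at least this distance squared, so $W\le T_\epsilon(r_0)+o(1)$.

The two implications prove the claim for $r_0$. If $\eta\le1/(2C)$, then $\hat r\ge r_0$. If $\eta\sqrt n\to\infty$, the zero constructed above lies within $\eta$ of $Y$ and so belongs to $\mathcal F_{\hat r}$. Both implications therefore hold for $\hat r$. ∎

### B.3 The least favourable law

We use the following theorem of Gromov (2003), in the form stated by Vershynin (2006). If $f:S^a\to S^b$ is continuous and odd, with $a<b$, then every metric neighbourhood of $f(S^a)$ has at least the volume of the neighbourhood of the same radius of a great sphere $S^a\subset S^b$. We need a Gaussian version.

**Lemma 3.** *Let $\Phi:\mathbb R^a\to\mathbb R^b$, $1\le a<b$, be continuous and odd, with $\|\Phi(x)\|\to\infty$ as $\|x\|\to\infty$. For $N\sim N(0,I_b)$,*
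$$\mathbb P\{\operatorname{dist}^2(N,\Phi(\mathbb R^a))\le t\}\ge\mathbb P\{\chi^2_{b-a}\le t\}.$$

*Proof.* Fix an integer $L$, and choose $\varrho$ such that $\|\Phi(x)\|^2>L$ when $\|x\|=\varrho$. On the sphere $\|x\|^2+\|y\|^2=\varrho^2$ in $\mathbb R^{a+L}$, set
$$f(x,y)=\begin{cases}\big(\Phi(x),\ \sqrt{L-\|\Phi(x)\|^2}\;y/\|y\|\big),&\|\Phi(x)\|^2\le L,\\[2pt] \big(\sqrt L\,\Phi(x)/\|\Phi(x)\|,\ 0\big),&\text{otherwise.}\end{cases}$$
In the first case $y\ne0$. So $f$ is a continuous odd map into the sphere of radius $\sqrt L$ in $\mathbb R^{b+L}$.

Let $U$ be uniform on the latter sphere. By Gromov's theorem, $U$ lies within $\sqrt t$ of the image of $f$ with at least the probability that it lies within $\sqrt t$ of a great sphere of codimension $b-a$. That probability tends to $\mathbb P\{\chi^2_{b-a}\le t\}$ as $L\to\infty$.

On the first of these events, the first $b$ coordinates of $U$ either lie within $\sqrt t$ of $\Phi(\mathbb R^a)$ or have norm at least $\sqrt L-\sqrt t$. These coordinates converge in law to $N$. The portmanteau theorem for closed sets finishes the proof. ∎

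*Proof of Theorem 3.* **Upper bound.** Use the notation of Lemma 2, and condition on a value of $Y_\circ$ satisfying (B.1). Put $H=\Lambda$ if $r>0$ and $H=I$ if $r=0$, so that $H$ is invertible. On $\mathbb R\times\mathcal K$ define the continuous odd map
$$\Phi(s,K)=sRH+K(\Lambda+|s|H)-Y_\circ K .$$
For large $|s|$ we have $\Phi=|s|(\pm R+K)H+\mathcal L(K)$, and $R^\top K=0$ gives $\|\Phi\|\ge c|s|(1+\|K\|)$. For bounded $s$, (B.1) and compactness give $\|\Phi\|\ge c\|K\|-c'$. So Lemma 3 applies, with $b-a=k-1$.

Let $\mathcal A=\Phi([0,\infty)\times\mathcal K)$. For $s\ge0$, the matrix $A=Y_\circ+(R\Lambda+\Phi(s,K))R^\top$ satisfies
$$A(R+K)=(R+K)(\Lambda+sH).$$
This is a fit in $\mathcal F_r$, so $T_1(r)\le\operatorname{dist}^2(Z,\mathcal A)$.

Let $\mathcal A_t$ be the closed $\sqrt t$-neighbourhood of $\mathcal A$ and $\gamma$ the law of $Z$. The image of $\Phi$ is $\mathcal A\cup(-\mathcal A)$. Both $\mathcal A$ and $-\mathcal A$ contain the subspace $\mathcal L(\mathcal K)$, of codimension $k$. By the symmetry of $\gamma$,
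$$2\gamma(\mathcal A_t)=\gamma(\mathcal A_t\cup-\mathcal A_t)+\gamma(\mathcal A_t\cap-\mathcal A_t)\ge\mathbb P\{\chi^2_{k-1}\le t\}+\mathbb P\{\chi^2_k\le t\}.$$
Integrating over $Y_\circ$ gives the bound.

**Equality for $q=1$.** Choose coordinates with $\mathcal V=\operatorname{span}(e_1,\dots,e_d)$, where $d=p-m\ge2$. Define
$$M_0e_1=0,\quad M_0e_2=e_1,\quad M_0e_j=-je_j+e_p\ \ (3\le j\le d),\quad M_0e_j=-e_j\ \ (j>d).$$
Up to scale, $e_1$ is the only eigenvector of $M_0$ in $\mathcal V$. The matrix $M=a(pI+M_0)$ satisfies $H_0$, and $H_0(r)$ for large $a$. With $E=Y-M$,
$$T_1(r)\ge T_1(0)=\operatorname{dist}^2_\Omega(E,\mathcal D_a),\qquad\mathcal D_a=\{B:aM_0+B\text{ has a real eigenvector in }\mathcal V\}.$$

Suppose $B_a\in\mathcal D_a$ converges to $B$ along a sequence $a\to\infty$. Write $(aM_0+B_a)x=\lambda x$ with $x\in\mathcal V$. By compactness we can normalize so that $x_1=1$, and then $x\to e_1$ and $\lambda/a\to0$. The rows of the eigenvector equation give the following.

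- Rows 1 and 2 give $(B_ax)_2=ax_2^2+(B_ax)_1x_2$, so $B_{21}\ge0$.
- Rows $3\le j\le d$ give $ax_j\to B_{j1}/j$.
- Rows $d<i<p$ give $B_{i1}=0$, and row $p$ gives $B_{p1}+\sum_{j=3}^dB_{j1}/j=0$.

Thus $B\in\mathcal D$, where $\mathcal D$ is a half-space within a subspace of codimension $m$. It follows that $\liminf_aT_1(r)\ge\operatorname{dist}^2_\Omega(E,\mathcal D)$ for every $E$. The right side has the law of $\chi^2_m+\min(N,0)^2$, with $N$ an independent standard normal. This is the equal mixture of $\chi^2_m$ and $\chi^2_{m+1}$, and Fatou's lemma gives equality. ∎

## C. Results and proofs for Section 4

Let $E=Y-M$. We work on the event $Y\in\mathscr M(r_0,C)$. For $A\in\{M,Y\}$ and $|z|,|z'|\ge r_0$, put
$$S_A(z)=\sum_{j\ge0}z^{-j-1}A^j(I-P(A)),\qquad\tau_A(z,z')=n^{-1}\operatorname{tr}\{S_A(z)\Sigma S_A(z')^\top\}.$$
On the circle, $S_A(z)=(z-A)^{-1}(I-P(A))$. So $S_A$ and $\tau_A$ are bounded, by the maximum principle. The next lemma will show that (4.1) is well conditioned.

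**Lemma 4.** *Under the assumptions of Theorem 4, $(1+\tau_Y)(1-\tau_M)=1+o_p(1)$ uniformly on $|z|,|z'|\ge r_0$.*

*Proof.* By the maximum principle in $(1/z,1/z')$, it suffices to treat $|z|=|z'|=r_0$. There the functions are uniformly Lipschitz, so it suffices to treat deterministic $z,z'$. Let $G,G'$ and $g,g'$ be the resolvents of $Y$ and $M$ at $z,z'$. Replacing $S_A$ by the full resolvent changes $\tau_A$ by $O(1/n)$.

For a standard Gaussian vector $N$ and a Lipschitz vector field $u$, integration by parts gives
$$\mathbb E|\langle N,u(N)\rangle-\operatorname{div}u(N)|^2\le\mathbb E\|u\|^2+\mathbb E\|\nabla u\|_{HS}^2 .$$
Let $F(Y)$ be a product of a fixed number of these resolvents, their transposes and $\Sigma$. Write $E=n^{-1/2}\Sigma^{1/2}N$ and take $u=n^{-3/2}\phi(Y)\Sigma^{1/2}F^\top$. Here $\phi$ is a Lipschitz cutoff, equal to one within distance $1/(4C)$ of $\mathscr M(r_0,C)$ and to zero beyond distance $1/(2C)$. Then $\|u\|_F^2=O(p/n^3)$ and $\|\nabla u\|_{HS}^2=O(p^2/n^4)$. Hence
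$$\frac1n\operatorname{tr}(EF)=\frac1{n^2}\sum_{i,j,l}\Sigma_{il}\frac{\partial F_{ji}}{\partial Y_{lj}}+O_p(1/n). \tag{C.1}$$

We have $\partial G/\partial Y_{lj}=Ge_le_j^\top G$. In a product $UGV$, differentiating $G$ contributes $\operatorname{tr}\{UG\Sigma(GV)^\top\}=O(p)$ to the sum in (C.1). In a product $UG^\top V$, it contributes $\operatorname{tr}(UG^\top)\operatorname{tr}(\Sigma G^\top V)$.

Put $b=n^{-1}\operatorname{tr}(g\Sigma G'^\top)$. The identity $G=g+GEg$ and (C.1) give
$$\tau_Y=b+n^{-1}\operatorname{tr}(Eg\Sigma G'^\top G)+o_p(1)=b+b\,\tau_Y+o_p(1),$$
$$b=\tau_M+n^{-1}\operatorname{tr}(Eg'\Sigma g^\top G')+o_p(1)=\tau_M+o_p(1).$$
Together these prove the lemma. ∎

*Proof of Theorem 4.* Take $R,\Lambda,K',\Xi,X',A'$ from (B.2). Since $\|Y-A'\|=O_p(n^{-1/2})$, the event $A'\in\mathscr M(r_0,2C)$ has probability tending to one. It is determined by $(Y_\circ,K')$, and we work on it.

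The eigenvalues of $\Lambda$ lie outside the circle, so $X'$ spans the range of $P'=P(A')$. Let $\mathcal G'=\mathcal G_{A',X'}$. Because $\|(\Lambda-z)^{-1}\|=\|(M-z)^{-1}R\|\le C$ on the circle, (A.1) gives $\|\mathcal G'\|=O(1)$.

**Step 1: the Gram matrix of $X'$.** By (A.2), $\mathcal G'\mathcal L(K)=(I-P')K$ on $\mathcal K$. The matrix $I-X'R^\top$ annihilates $X'$ and fixes $\mathcal K$. Therefore
$$\mathcal L^+=(I-X'R^\top)\,\mathcal G'\mathcal L\mathcal L^+,\qquad\mathcal L^+-\mathcal G'=P'\mathcal L^+-\mathcal G'(I-\mathcal L\mathcal L^+).$$
The first identity gives $\|\mathcal L^+\|=O(1+\|K'\|)$. The second shows that $\mathcal L^+-\mathcal G'$ has rank at most $qm+2q^2$. Hence $\|\mathcal L^+\|_{HS}^2=O(p+\|K'\|^2)$. Markov's inequality, given $Y_\circ$, yields
$$\|K'\|^2\le O_p(1)\,\|\mathcal L^+\|_{HS}^2/n\le O_p(1)\,(p+\|K'\|^2)/n .$$
So $\|K'\|^2=O_p(p/n)$ and $\|\mathcal L^+\|=O_p(1)$.

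Given $Y_\circ$, each entry of $K'^\top K'$ is a Gaussian quadratic form with variance $O_p(p/n^2)$. Its mean is $n^{-1}$ times a trace that is quadratic in $\mathcal L^+$. Replacing $\mathcal L^+$ by $\mathcal G'$ changes this mean by $O_p(1/n)$, because the difference has bounded rank and norm $O_p(1)$. With $\operatorname{vec}Z^*\sim N(0,I\otimes\Sigma/n)$, we obtain
$$X'^\top X'=I+K'^\top K'=I+\mathbb E^*[\mathcal G'(Z^*)^\top\mathcal G'(Z^*)]+o_p(1). \tag{C.2}$$
Moreover $\|\mathcal L\|=O(1)$, so the conditional covariance of $K'$ is at least $c/n$ times the identity on $\mathcal K$. Thus
$$K'^\top K'\succeq\{c\,p/n-o_p(1)\}I. \tag{C.3}$$

**Step 2: a pivot.** Put $\hat X=P(Y)X'$. By Lemma 1, $\hat X=X'+O_p(n^{-1/2})$. Since $X'^\top X'\succeq I$, this is a basis of the dominant subspace of $Y$, and $Y\hat X=\hat X\hat\Lambda$ with $\hat\Lambda=\Lambda+O_p(n^{-1/2})$. Using (A.1), (A.2) and $(Y-A')X'=\Xi$, we get
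$$\|\mathcal G_{Y,\hat X}-\mathcal G'\|=O_p(n^{-1/2}),\qquad\upsilon^\top\hat X=\mathcal B(\Xi)+O_p(1/n),\qquad\mathcal B:=\upsilon^\top\mathcal G'. \tag{C.4}$$

Because $\upsilon^\top P'=0$, (A.2) shows that $\mathcal B\mathcal L=0$. It also shows that $\Theta\mapsto\upsilon\Theta\Lambda-A'\upsilon\Theta$ is a bounded right inverse of $\mathcal B$.

Given $(Y_\circ,K')$, the matrix $\Xi$ has the law of $(I-\mathcal L\mathcal L^+)Z^*$. Hence $\mathcal B(\Xi)$ is conditionally centred Gaussian with covariance exactly $\mathcal B(I\otimes\Sigma)\mathcal B^\top/n$, whose eigenvalues are of order $1/n$. With (C.4), this gives
$$W(\hat X,I)\rightsquigarrow\chi^2_{qm}. \tag{C.5}$$

**Step 3: parts 1 and 2.** We have $W=W(\hat X,\hat X^\top\hat X)$. So $W$ lies between the two values obtained by dividing $W(\hat X,I)$ by the extreme eigenvalues of $\hat X^\top\hat X=I+K'^\top K'+o_p(1)$. This proves part 1.

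If $p/n\to0$, then $K'\to_p0$ and $W\rightsquigarrow\chi^2_{qm}$. Otherwise, along a subsequence, (C.3) gives $W\le W(\hat X,I)/(1+c')$ with probability tending to one, for some $c'>0$. This proves part 2.

**Step 4: part 3.** Compute $\mathcal C$ in the basis $\hat X$. By (C.2) and (C.4),
$$I+\mathcal C(I)=\hat X^\top\hat X+o_p(1).$$
The solution of (2.1) is $\mathcal G_{Y,\hat X}(Z)=\sum_{j\ge0}Y^j(I-P(Y))Z\hat\Lambda^{-j-1}$. Writing $\tau_Y(z,z')=\sum c_{jl}z^{-j-1}z'^{-l-1}$, we therefore have
$$\mathcal C(\Gamma)=\sum_{j,l\ge0}c_{jl}\,(\hat\Lambda^{-j-1})^\top\,\Gamma\,\hat\Lambda^{-l-1}.$$
Triangularizing $\hat\Lambda$ shows that every eigenvalue of $\mathrm{id}+\mathcal C$ has the form $1+\tau_Y(\mu,\mu')$, with $\mu,\mu'$ eigenvalues of $\hat\Lambda$. By Lemma 4, these are bounded away from zero with probability tending to one. The operator has norm $O_p(1)$ and acts on a space of fixed dimension, so its inverse is $O_p(1)$. Thus $\hat\Gamma=I+o_p(1)$, and (C.5) proves part 3.

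Finally, using $\hat\Sigma$ multiplies $W(\hat X,\Gamma)$ by $1+o_p(1)$ and changes $\mathcal C$ by $o_p(1)$. None of the conclusions is affected. ∎

*Proof of Corollary 1.* We use two facts, valid for each fixed $j\ge1$:

- $\|E^j\|\le(j+1)\kappa^{j/2}+o_p(1)$ (Bai and Yin, 1986).
- $u^\top E^jv\to_p0$ for deterministic unit vectors $u,v$ (Tao, 2013).

Fix $r_0$ strictly between the two sides of the assumed inequality. By the first fact and submultiplicativity, $\|E^j\|\le C\rho^j$ for all $j$ and some $\rho<r_0$, with probability tending to one. So $(z-E)^{-1}$ is bounded on $|z|\ge r_0$.

Write $M=UV^\top$, where $U$ and $V$ have bounded norms and a bounded number of columns. By the second fact and the Neumann series,
$$I-V^\top(z-E)^{-1}U=I-V^\top U/z+o_p(1)\quad\text{uniformly on }|z|\ge r_0 .$$
In this region, the determinant of the left side vanishes exactly at the eigenvalues of $Y$, and $\det(I-V^\top U/z)$ vanishes exactly at those of $M$. The latter determinant is bounded away from zero on the circle. Rouché's theorem, in the variable $1/z$, gives exactly $q$ eigenvalues of $Y$ outside the circle. The Woodbury formula bounds the resolvents of $M$ and $Y$ on it. Thus Assumption 3 holds and Theorem 4 applies.

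For $q=1$, we have $W^c=\{1+\tau_Y(\hat\lambda,\hat\lambda)\}W$, and Step 2 gives $\hat\lambda\to_p\lambda$. Bounded rank gives $\tau_M(z,z')=p/(nzz')+O(1/n)$. Lemma 4 then yields $W=\{1-\kappa/\lambda^2+o_p(1)\}W^c$. ∎
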